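\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\oR}{\overline{\mathbb R}}
\newcommand{\B}{\mathbb B}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cnv}{cnv}
\numberwithin{equation}{section}

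\title{\bf Convexity of Lower Semicontinuous Functions via Variational Modulus of Convexity and Second Subderivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. This paper determines exactly when a nonnegative variational modulus of convexity forces a function on $\R^n$ to be convex. Phat and Rockafellar proved that it does for locally Lipschitz functions and for hypoconvex functions. We show that an arbitrary proper lower semicontinuous function is convex if and only if its modulus is nonnegative and its epigraph is connected and Clarke regular. Moreover, the modulus can be replaced by the ordinary second subderivative, so that prox-regularity is not assumed even implicitly. The conditions on the epigraph can be omitted for the sum of a locally Lipschitz function and either a hypoconvex function or the indicator of a closed connected set. An example in $\R^3$ shows that regularity at the points of the graph alone is insufficient, even when the graphs of the function and of its subdifferential are connected.}

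\section{Introduction}
A $\mathcal C^2$ function on an open convex set is convex precisely when its Hessian is positive semidefinite. Optimization calls for a comparable test for lower semicontinuous (l.s.c.) extended-real-valued functions, which encode an objective together with its constraints. Such a test has to detect the convexity of the domain as well as that of the values.

\medskip
Several classes of nonsmooth functions admit second-order tests. Second-order subdifferentials are used in \cite{chieuhuy,clmn} for $\mathcal C^1$ and lower-$\mathcal C^2$ functions. Directional derivatives are used by Huang and Ng \cite{hn} for regular locally Lipschitz functions, and by Ivanov \cite{ivanov} for radially upper semicontinuous ones. For extended-real-valued functions, Phat \cite[Theorem~3.4]{phat} showed that nonnegative second subderivatives characterize convexity among hypoconvex functions. Global hypomonotonicity plays a similar role in the local-to-global theorem for maximal monotone operators in \cite{kkmm}.

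\medskip
The closest work to ours is that of Phat and Rockafellar \cite{pr}, which builds on Rockafellar's variational convexity \cite{r19} and its modulus $\cnv\ph(x|v)$ \cite{roc24}. Their Theorems~3.6 and~3.10 state that $\ph$ is convex if and only if $\cnv\ph\ge0$ on $\gph\partial\ph$, provided that $\ph$ is locally Lipschitz or hypoconvex. Their Theorem~5.6 treats indicator functions by a separate argument. They also show by examples that the equivalence fails for general l.s.c.\ functions. This leaves the question of what must be added to $\cnv\ph\ge0$ to characterize convexity in general.

\medskip
Our contributions are the following.
\begin{itemize}
\item First, we answer this question. A proper l.s.c.\ function on an open convex set is convex if and only if $\cnv\ph\ge0$ on $\gph\partial\ph$ and $\epi\ph$ is \emph{connected and Clarke regular} (Theorem~\ref{main}). Neither added condition contains second-order information.
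\item Second, we show that $\cnv\ph(x|v)\ge0$ can be weakened to $d^2\ph(x|v)\ge0$. The former is an estimate that is uniform around $(x,v)$ and entails prox-regularity, while the latter concerns the single pair $(x,v)$. The resulting criteria contain \cite[Theorems~3.6, 3.10, 4.1 and~5.6]{pr} and the test of \cite{phat} just quoted; see Corollary~\ref{sum} and Theorem~\ref{sets}.
\item Third, we construct a nonconvex function on $\R^3$ whose epigraph is locally convex at every point of the graph, and for which $\{(x,v,\ph(x))\mid v\in\partial\ph(x)\}$ is connected (Example~\ref{zigzag}). Thus regularity is also needed above the graph.
\end{itemize}
The difficulty is that the hypotheses give no second-order information where $\partial\ph$ is empty or along vertical parts of the epigraph. In addition, a regular set may have empty interior, change dimension at cusps, and branch. We therefore first show that the epigraph is flat where its tangent cones have the largest dimension, and only then prove convexity.

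\medskip
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} proves the main theorem and discusses its sharpness. Sections~\ref{sec:test} and~\ref{sec:sets} apply it to classes of functions and to sets, and Section~\ref{sec:concl} lists two open questions.

\section{Tools from Variational Analysis}\label{sec:prelim}
Our notation follows \cite{rw}. Open and closed balls are denoted by $B(x,r)$ and $\B(x,r)$, and $\oR:=\R\cup\{\infty\}$. For a locally closed set $\Omega$ and $z\in\Omega$, the \emph{tangent cone} $T_\Omega(z)$ consists of all limits of $(z_j-z)/t_j$ with $z_j\in\Omega$ and $t_j\downarrow0$. Its polar is the \emph{regular normal cone} $\widehat N_\Omega(z)$. The \emph{limiting normal cone} $N_\Omega(z)$ consists of all limits of $v_j\in\widehat N_\Omega(z_j)$ with $z_j\to z$ in $\Omega$.

We call $\Omega$ (Clarke) \emph{regular} if $N_\Omega(z)=\widehat N_\Omega(z)$ for all $z\in\Omega$. We call it \emph{locally convex} at $z\in\Omega$ if $\Omega\cap B(z,r)$ is convex for some $r>0$, and locally convex if this holds at all of its points. Locally convex sets are regular, and $\mathcal C^1$ diffeomorphisms preserve regularity.

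\medskip
Throughout, $O\subset\R^n$ is open and convex, and $\ph\colon O\to\oR$ is proper and l.s.c. Thus $\epi\ph$ is closed relative to $O\times\R$. We put $\gph\ph:=\{(x,\ph(x))\mid x\in\dom\ph\}$ and
$$
\partial\ph(x):=\{v\mid(v,-1)\in N_{\epi\ph}(x,\ph(x))\},
$$
and define $\widehat\partial\ph(x)$ in the same way using $\widehat N_{\epi\ph}$. The function $\ph$ is \emph{$s$-convex} if $\ph-\frac s2\|\cdot\|^2$ is convex, and \emph{hypoconvex} if this holds for some $s\in\R$.

\begin{Proposition}[first-order facts {\cite[6.29, 6.30, 8.10, 8.15]{rw}}]\label{facts}
\leavevmode
\begin{itemize}
\item[\bf(i)] If $\Omega$ is regular, then $T_\Omega(z)$ and $N_\Omega(z)$ are closed convex cones polar to each other. Moreover, $\operatorname{dist}(w,T_\Omega(z'))\to0$ as $z'\to z$ in $\Omega$, for each $w\in T_\Omega(z)$.
\item[\bf(ii)] The points $(x,\ph(x))$ with $\widehat\partial\ph(x)\ne\emptyset$ are dense in $\gph\ph$.
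\item[\bf(iii)] Let $x\in\dom\ph$ locally minimize $\ph+\chi$ on $x+M$, where $\chi$ is smooth and $M$ is a subspace. If no nonzero $v\in M^\perp$ satisfies $(v,0)\in N_{\epi\ph}(x,\ph(x))$, then $\partial\ph(x)+\nabla\chi(x)$ meets $M^\perp$.
\end{itemize}
\end{Proposition}

\begin{Definition}[variational modulus of convexity \cite{r19,roc24}]
Let $\bar v\in\partial\ph(\bar x)$. We call $\ph$ \emph{variationally $s$-convex} at $\bar x$ for $\bar v$ if there are a convex neighborhood $U\times V$ of $(\bar x,\bar v)$, a number $\ve>0$, and an l.s.c.\ $s$-convex function $\widehat\ph\le\ph$ on $U$ such that
$$
\gph\partial\widehat\ph\cap(U\times V)=\{(x,v)\in\gph\partial\ph\cap(U\times V)\mid\ph(x)<\ph(\bar x)+\ve\}
$$
and $\widehat\ph(x)=\ph(x)$ for all $(x,v)$ in this set. The supremum of such $s$ is $\cnv\ph(\bar x|\bar v)$.
\end{Definition}

The \emph{second subderivative} of $\ph$ at $x$ for $v$ is
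$$
d^2\ph(x|v)(w):=\liminf_{t\downarrow0,\;w'\to w}\frac{\ph(x+tw')-\ph(x)-t\la v,w'\ra}{\frac12t^2}.
$$
Since the unit sphere is compact, $d^2\ph(x|v)\ge s\|\cdot\|^2$ holds if and only if
\begin{equation}\label{taylor}
\ph(x')\ge\ph(x)+\la v,x'-x\ra+\tfrac s2\|x'-x\|^2-o(\|x'-x\|^2)\quad\text{as }x'\to x.
\end{equation}
In particular, it implies $v\in\widehat\partial\ph(x)$. The subgradient inequality for $\widehat\ph$ gives
\begin{equation}\label{cnvd2}
\cnv\ph(x|v)\ge s\quad\Longrightarrow\quad d^2\ph(x|v)\ge s\|\cdot\|^2.
\end{equation}

We need three further known results. The first is the viability theorem for a constant right-hand side. Its local solutions extend to $[0,\tau]$ because they remain in the compact set $z+[0,\tau]F$.

\begin{Lemma}[viability {\cite[Section~4.2]{ac}}]\label{viab}
Let $V$ be open, let $\Omega\cap V$ be closed in $V$, and let $F$ be a compact convex set that meets $T_\Omega(z')$ for all $z'\in\Omega\cap V$. If $z\in\Omega$ and $z+[0,\tau]F\subset V$, then there is a Lipschitz curve $\gamma\colon[0,\tau]\to\Omega\cap V$ with $\gamma(0)=z$ and $\dot\gamma\in F$ almost everywhere.
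\end{Lemma}

\begin{Lemma}[Tietze--Nakajima theorem \cite{nakajima,tietze}]\label{tn}
A closed, connected, locally convex subset of a Euclidean space is convex.
\end{Lemma}

The next lemma is a form of the viscosity characterization of convexity in \cite{all}. Its one-dimensional part goes back to Schwarz.

\begin{Lemma}[convexity via test functions]\label{touch}
\leavevmode
\begin{itemize}
\item[\bf(i)] Let $m$ be finite and upper semicontinuous on an open convex set $U$. Suppose that $\nabla^2\chi$ is positive semidefinite whenever $\chi$ is a quadratic function with $m\le\chi$ near some $u\in U$ and $m(u)=\chi(u)$. Then $m$ is convex.
\item[\bf(ii)] Let $f\colon[0,1]\to\R$ be continuous. Suppose that for each $t\in(0,1)$ there is $a\in\R$ with $f(t')\ge f(t)+a(t'-t)-o(|t'-t|^2)$ as $t'\to t$. Then $f$ is convex.
\end{itemize}
\end{Lemma}
\begin{proof}
Suppose that $m$ is not convex. After choosing affine coordinates $(t,z)$ and subtracting an affine function, we have $m(\pm1,0)<0<m(t_0,0)$ with $|t_0|<1$. Choose $\delta>0$ such that $Z:=[-1,1]\times\B(0,\delta)\subset U$ and $m(\pm1,z)<0$ for $\|z\|\le\delta$. Put $\chi:=\ve(1-t^2)+N\|z\|^2$ with $0<\ve<m(t_0,0)$. For large $N$, the function $m-\chi$ is negative on the boundary of $Z$ and positive at $(t_0,0)$. Hence it attains its maximum over $Z$ in the interior. Adding this maximum value to $\chi$ contradicts the hypothesis, which proves (i).

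In (ii), a quadratic $\chi$ touching $f$ from above at $t$ must have $\chi'(t)=a$ and $\chi''\ge0$, so (i) applies.
\end{proof}

\section{Convexity of Lower Semicontinuous Functions}\label{sec:main}
We begin with several auxiliary statements. Up to and including Proposition~\ref{local}, we assume that $C:=\epi\ph$ is regular and that
\begin{equation}\label{Q}
\ph(x')\ge\ph(x)+\la v,x'-x\ra-o(\|x'-x\|^2)\quad\text{as }x'\to x,\ \text{ for each }(x,v)\in\gph\partial\ph.
\end{equation}
No uniformity in $(x,v)$ is assumed.

Let $\pi(x,\alpha):=x$ and $e:=(0,1)\in\R^n\times\R$, and let $\Gamma\subset C$ be the closure of $\gph\ph$ in $O\times\R$. Since $C+\R_+e\subset C$, the cone $T_C(x,\alpha)$ contains $e$ and is nondecreasing in $\alpha$. For $p\in C$, the linear span of $T_C(p)$ therefore has the form $S(p)=L(p)\times\R$. Define
$$
k:=\max_{p\in C}\dim L(p),\qquad C^*:=\{p\in C\mid\dim L(p)=k\},\qquad C^\circ:=\{p\in C^*\mid T_C(p)=S(p)\}.
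$$
The first lemma uses only regularity.

\begin{Lemma}[tangent cones of largest dimension]\label{first}
\leavevmode
\begin{itemize}
\item[\bf(i)] Let $p\in C^*$, let $P$ be the orthogonal projection onto $S(p)$, and let $W\subset\ri T_C(p)$ be compact. For all $q\in C$ near $p$, we have $q\in C^*$, the restriction of $P$ to $S(q)$ has an inverse $\Lambda_q\colon S(p)\to S(q)$, and $\Lambda_qW\subset\ri T_C(q)$. As $q\to p$, the map $\Lambda_q$ tends to the inclusion of $S(p)$ into $\R^{n+1}$.
\item[\bf(ii)] $C^\circ$ is open in $C$ and disjoint from $\Gamma$.
\item[\bf(iii)] If $p=(x,\beta)\in\Gamma$ and $\pi T_C(p)$ contains a $k$-dimensional subspace $M$, then $\beta=\ph(x)$ and $\partial\ph(x)=\partial\ph(x)+M^\perp\ne\emptyset$.
\end{itemize}
\end{Lemma}
\begin{proof}
(i) Take a basis $b_0,\ldots,b_k$ of $S(p)$ in $T_C(p)$. By Proposition~\ref{facts}(i), there are $b_i(q)\in T_C(q)$ tending to $b_i$ as $q\to p$. For $q$ near $p$, the vectors $Pb_i(q)$ form a basis of $S(p)$. By the maximality of $k$, the vectors $b_i(q)$ then form a basis of $S(q)$. This gives $q\in C^*$ and the existence and convergence of $\Lambda_q$.

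Each $w\in W$ is interior, relative to $S(p)$, to a simplex with vertices in $T_C(p)$. Approximating these vertices in the same way, we see that a fixed neighborhood of $w$ in $S(p)$ lies in the convex set $PT_C(q)$ for all $q$ near $p$. The compactness of $W$ completes the proof of (i).

(ii) Openness follows from (i) with $W=\{0\}$. If $\widehat\partial\ph(x)\ne\emptyset$, then $-e\notin T_C(x,\ph(x))$, so $(x,\ph(x))\notin C^\circ$. Such points are dense in $\Gamma$ by Proposition~\ref{facts}(ii).

(iii) The maximality of $k$ gives $S(p)=M\times\R$. If $-e\in T_C(p)$, then $T_C(p)=S(p)$ by convexity, contrary to (ii). Hence $-e\notin T_C(p)$. It follows that $\beta=\ph(x)$ and, by polarity, that $N_C(p)$ contains a vector $(v,-1)$. This convex cone also contains $M^\perp\times\{0\}$.
\end{proof}

We next use \eqref{Q} to show that $C$ can neither bend nor branch at points of $C^\circ$.

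\begin{Lemma}[flatness on $C^\circ$]\label{flat}
Let $p=(\bar x,\bar\alpha)\in C^\circ$. Then $C$ coincides with $p+S(p)$ near $p$, and $\ph$ is finite and convex on a neighborhood of $\bar x$ in $\bar x+L(p)$.
\end{Lemma}
\begin{proof}
Assume that $\bar x=0$. Put $L:=L(p)$ and $A:=\{x\in O\mid\ph(x)\le\bar\alpha\}$, and write $x=u+y$ with $u\in L$ and $y\in L^\perp$. Since $p\notin\Gamma$, the sets $C$ and $A\times\R$ coincide near $p$. In particular, $T_A(0)=L$. By this and Lemma~\ref{first}, there is $r>0$ such that $\B(0,4r)\subset O$ and every $x=u+y\in A\cap\B(0,4r)$ has the following properties:
\begin{itemize}
\item[(a)] $\|y\|\le\|u\|$;
\item[(b)] $(x,\bar\alpha)\in C^\circ$, and $T_A(x)=L(x,\bar\alpha)$ is the graph of a linear map $L\to L^\perp$ of norm at most $1$. In particular, $\R^n=L\oplus T_A(x)^\perp$.
\end{itemize}
If $k=0$, the lemma follows from (a), so let $k\ge1$. Define
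$$
U:=L\cap B(0,r),\qquad A':=\{u+y\in A\cap\B(0,4r)\mid u\in U\}.
$$
By (a), the set $A'$ is open in $A$, and $0$ is its only point with $u=0$.

Given $x=u+y\in A'$ and $u'\in U$, apply Lemma~\ref{viab} to $A$ with $V=B(0,4r)$ and $F=u'-u+(L^\perp\cap\B(0,2r))$. Its hypotheses hold by (a) and (b). We obtain a Lipschitz curve
\begin{equation}\label{lift}
\gamma(t)=u+t(u'-u)+y(t)\in A',\qquad y(t)\in L^\perp,\quad t\in[0,1],\quad\gamma(0)=x.
\end{equation}
In particular, $A'$ projects onto $U$.

\medskip\noindent
\emph{Step 1: an upper envelope of $\ph$ is convex.} For $u\in U$, let
$$
m(u):=\max\{\beta\mid\beta\le\bar\alpha,\ (u+y,\beta)\in\Gamma\text{ and }u+y\in A'\text{ for some }y\in L^\perp\}.
$$
The admissible triples $(u,y,\beta)$ form a compact set when $u$ ranges over a compact subset of $U$. Hence $m$ is finite and upper semicontinuous. Also, $\ph(u+y)\le m(u)$ on $A'$.

Let a quadratic function $\chi$ on $L$ touch $m$ from above at $u$. Extend $\chi$ to $\R^n$ so that it is constant along $L^\perp$, and take $x=u+y\in A'$ with $(x,m(u))\in\Gamma$. Then $\chi(x)=m(u)$, and $\ph\le\chi$ on $A$ near $x$. Therefore
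\begin{equation}\label{tang}
(\xi,\la\nabla\chi(x),\xi\ra)\in T_C(x,m(u))\quad\text{for all }\xi\in T_A(x).
\end{equation}
By Lemma~\ref{first}(iii) and (b), we have $m(u)=\ph(x)$, and there is $v\in\partial\ph(x)\cap L$. Polarity and \eqref{tang} yield $v-\nabla\chi(x)\in L\cap T_A(x)^\perp=\{0\}$. Thus \eqref{Q} gives
$$
\chi(x')\ge\ph(x')\ge\chi(x)+\la\nabla\chi(x),x'-x\ra-o(\|x'-x\|^2)\quad\text{as }x'\to x\text{ in }A.
$$
Hence $\nabla^2\chi$ is positive semidefinite on $T_A(x)$, and by (b) also on $L$. Lemma~\ref{touch}(i) shows that $m$ is convex.

\medskip\noindent
\emph{Step 2: continuity and subgradients.} Since $m$ is finite and convex, there is $\kappa\ge0$ with $\ph(x)\le m(0)+\kappa\|x\|$ for all $x\in A$ near $0$. Thus $(\xi,\kappa\|\xi\|)\in T_C(0,m(0))$ for all $\xi\in L$. As $(0,m(0))\in\Gamma$, Lemma~\ref{first}(iii) gives $m(0)=\ph(0)$ and $\partial\ph(0)=\partial\ph(0)+L^\perp\ne\emptyset$. The first equality and lower semicontinuity show that $\ph$ is continuous at $0$ relative to $A$.

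By (b), the same reasoning applies at $(x,\bar\alpha)$ for every $x\in A'$, with the same set $A$. Consequently, $\ph|_{A'}$ is continuous and $\partial\ph(x)=\partial\ph(x)+T_A(x)^\perp\ne\emptyset$ on $A'$. Using (b) again, we get
\begin{equation}\label{allz}
\partial\ph(x)\cap(z+L)\ne\emptyset\quad\text{for all }x\in A',\ z\in L^\perp.
\end{equation}

\medskip\noindent
\emph{Step 3: the curves \eqref{lift} are straight.} For $z\in L^\perp$, consider the continuous function $f_z(t):=\ph(\gamma(t))-\la z,y(t)\ra$. Given $t$, choose $v\in\partial\ph(\gamma(t))\cap(z+L)$ by \eqref{allz}. Since $\gamma$ is Lipschitz, \eqref{Q} gives
$$
f_z(t')\ge f_z(t)+\la v,u'-u\ra(t'-t)-o(|t'-t|^2).
$$
By Lemma~\ref{touch}(ii), every $f_z$ is convex. So is $-\la z,y(\cdot)\ra=\lim_{\lambda\to\infty}f_{\lambda z}/\lambda$, for every $z\in L^\perp$. Hence $y(\cdot)$ is affine.

Now take any $x\in A'$ and $u'=0$. The curve \eqref{lift} ends at $0$, so $[0,x]\subset A$ and $x\in T_A(0)=L$. Thus $A'=U$, which proves the first assertion. The curves \eqref{lift} are then just the segments in $U$, and the convexity of $f_0$ proves the second.
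\end{proof}

Flatness extends from $C^\circ$ to $C^*$.

\begin{Lemma}[flatness and feasible directions on $C^*$]\label{wedge}
Let $p\in C^*$ and $w\in\ri T_C(p)$. There is $\eta>0$ such that every $q\in C\cap B(p,\eta)$ lies in $p+S(p)$ and satisfies
$$
q+tw'\in C^\circ\quad\text{for all }t\in(0,\eta],\ w'\in S(p)\cap\B(w,\eta).
$$
\end{Lemma}
\begin{proof}
Let $W\subset\ri T_C(p)$ be a closed ball of $S(p)$ centered at $w$, and take $P$ and $\Lambda_q$ from Lemma~\ref{first}(i). For $q\in C$ near $p$ and $w'\in W$, the tangent vector $\Lambda_qw'$ belongs to $F:=w'+(S(p)^\perp\cap\B(0,1))$. By Lemma~\ref{viab}, there is $\tau>0$ such that, for all $q\in C$ near $p$ and all $w'\in W$, some Lipschitz curve $\gamma\colon[0,\tau]\to C$ satisfies
$$
\gamma(0)=q,\qquad P(\gamma(t)-q)=tw',
$$
and stays in the neighborhood of $p$ where Lemma~\ref{first}(i) applies.

Let $t>0$. Any cluster point of $(\gamma(t-h)-\gamma(t))/h$ as $h\downarrow0$ is tangent to $C$ at $\gamma(t)$ and projects to $-w'$. It therefore equals $-\Lambda_{\gamma(t)}w'$. So the convex cone $T_C(\gamma(t))$ contains the negative of one of its relative interior points, and must be a subspace. Thus $\gamma(t)\in C^\circ$.

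By Lemma~\ref{flat}, the affine subspace $\gamma(t)+S(\gamma(t))$ is locally constant in $t\in(0,\tau]$, and hence constant. Letting $t\downarrow0$ and using Lemma~\ref{first}(i) at $q$, we find that it equals $q+S(q)$. In particular, $\gamma(t)=q+t\Lambda_qw'$.

As $q\to p$, the endpoint $q+\tau\Lambda_qw$ tends to $p+\tau w\in C^\circ$. Near the latter point, $C$ coincides with $p+S(p)$ by Lemma~\ref{flat}. Hence $q+S(q)=p+S(p)$ for $q$ near $p$. Then $\Lambda_qw'=w'$, and both assertions follow.
\end{proof}

\begin{Lemma}[vertical rays in $C^*$]\label{ray}
If $p=(x,\alpha)\in C^*$, then $(x,\beta)\in C^*$ for all $\beta\ge\ph(x)$.
\end{Lemma}
\begin{proof}
Since $T_C(x,\beta)$ is nondecreasing in $\beta$, it suffices to treat $\beta=\ph(x)$. With $w$ and $\eta$ as in Lemma~\ref{wedge}, the set
$$
K:=\{p+tw'\mid0<t<\eta,\ w'\in S(p)\cap B(w,\eta)\}\subset C^\circ
$$
is convex and open in $p+S(p)$. By Lemma~\ref{flat}, $\ph$ is finite and locally convex, hence convex, on the relatively open convex set $U:=\pi K$. The convex set $E:=\cl\epi(\ph|_U)$ contains $K$ and $p$, and $E\cap(O\times\R)\subset C$.

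Let $\beta_0$ be the least number with $q:=(x,\beta_0)\in E$. Then $K-q\subset T_C(q)$, so $q\in C^*$ and $K-q\subset\ri T_C(q)$. Fix $\xi\in K-q$ and suppose that $\beta_0>\ph(x)$. For a small $\delta>0$, Lemma~\ref{wedge} at $q$ gives $q-\delta e+t\xi\in C$ for all small $t>0$. These points project into $U$, because $x\in\cl U$ and $x+\pi\xi\in U$. Hence they lie in $\epi(\ph|_U)$, and so $q-\delta e\in E$. This contradicts the choice of $\beta_0$.
\end{proof}

We now obtain local convexity by regularizing $\ph$ in a single direction.

\begin{Proposition}[local convexity on $C^*$]\label{local}
The set $C$ is locally convex at each $(\bar x,\bar\alpha)\in C^*$.
\end{Proposition}
\begin{proof}
If $k=0$, then $C$ lies locally in a vertical line by Lemma~\ref{wedge}, and the claim is clear. Let $k\ge1$. Normalize so that $\bar x=0$ and $\ph(0)=1$, and fix $\alpha>\bar\alpha\ge1$.

By Lemma~\ref{ray}, the compact segment $I:=\{0\}\times[1,3\alpha]$ lies in $C^*$. Its tangent cones are nested, so they have a common span $L\times\R$. Choose $(w,\mu)\in\ri T_C(0,1)$ with $\|w\|=1$. This vector belongs to $\ri T_C(q)$ for every $q\in I$. Cover $I$ by finitely many balls from Lemma~\ref{wedge}. By lower semicontinuity, there is $\eta>0$ such that $\B(0,\eta)\subset O$, $\ph\ge0$ on this ball, and every $x\in\B(0,\eta)$ with $\ph(x)\le3\alpha$ satisfies
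\begin{equation}\label{W}
x\in L\quad\text{and}\quad(x,\ph(x))+t(w',\mu)\in C^\circ\quad\text{for all }t\in(0,\eta],\ w'\in L\cap\B(w,\eta).
\end{equation}
For such $x$, we also have that
\begin{equation}\label{line}
t\mapsto\ph(x+tw)\ \text{ is finite and convex on }[0,\eta].
\end{equation}
Indeed, for $t\in(0,\eta]$ the vector $-(w,\mu)$ is tangent to $C$ at $(x,\ph(x))+t(w,\mu)\in C^\circ$, so Lemma~\ref{flat} gives convexity near $t$. Continuity at $t=0$ follows from \eqref{W} and lower semicontinuity.

Choose $c_0>8\alpha/\eta^2$, then $t_0\in(0,\eta/2]$ with $1+t_0\mu+c_0t_0^2\le2\alpha$, and put $\ve:=\min\{\eta/2,t_0\eta\}$. Take distinct $x_0,x_1\in\B(0,\ve)$ with $\ph(x_i)\le\alpha$, and set $x_\theta:=(1-\theta)x_0+\theta x_1\in L$. For $c\ge c_0$, define the l.s.c.\ function
$$
g_c(\theta):=\min_{|t|\le\eta/2}\{\ph(x_\theta+tw)+ct^2\},\qquad\theta\in[0,1].
$$
Applying \eqref{W} with $x=0$, $t=t_0$ and $w'=w+x_\theta/t_0$ shows that $g_{c_0}\le2\alpha$.

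\medskip\noindent
\emph{Claim: if $c\ge c_0$ and $g_c\le2\alpha$ on $[0,1]$, then $g_c$ is convex.}

Every minimizer $t$ satisfies $|t|<\eta/2$ and $\ph(x_\theta+tw)\le2\alpha$. By \eqref{line}, the objective would be strictly convex between two distinct minimizers. So there is exactly one, denoted by $t_c(\theta)$.

Fix $\theta$, and write $t:=t_c(\theta)$ and $z:=x_\theta+tw\in B(0,\eta)$. For $\theta'\ne\theta$ near $\theta$, put $\Delta:=x_{\theta'}-x_\theta$ and $h:=\|\Delta\|/\eta$. Since $x_{\theta'}+(t+h)w=z+h(w+\Delta/h)$, we get from \eqref{W} that
$$
g_c(\theta')\le\ph(z)+h\mu+c(t+h)^2.
$$
Thus $g_c$ is upper semicontinuous, and hence continuous. By lower semicontinuity of $\ph$, every cluster point of $t_c(\theta')$ as $\theta'\to\theta$ is a minimizer for $\theta$. Therefore $\delta:=t_c(\theta')-t\to0$.

Let $M:=\R w+L^\perp$. Points near $z$ and outside $L$ have $\ph>3\alpha$, so $z$ locally minimizes $\ph+c\la w,\cdot-x_\theta\ra^2$ on $z+M$. Suppose that $v\in M^\perp=L\cap w^\perp$ and $(v,0)\in N_C(z,\ph(z))$. Then \eqref{W} and polarity give $\la v,w'\ra\le0$ for all $w'\in L$ near $w$, which forces $v=0$. Proposition~\ref{facts}(iii) now provides $v\in\partial\ph(z)$ with $\la v,w\ra=-2ct$. By \eqref{Q},
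\begin{align*}
g_c(\theta')-g_c(\theta)&\ge\la v,\Delta+\delta w\ra+2ct\delta+c\delta^2-o(\|\Delta\|^2+\delta^2)\\
&\ge\la v,x_1-x_0\ra(\theta'-\theta)-o(|\theta'-\theta|^2).
\end{align*}
Lemma~\ref{touch}(ii) proves the claim.

\medskip
Whenever the claim applies, it yields
\begin{equation}\label{gc}
g_c(\theta)\le(1-\theta)\ph(x_0)+\theta\ph(x_1)\le\alpha,
\end{equation}
and then $g_{2c}\le2g_c\le2\alpha$ because $\ph\ge0$ on $\B(0,\eta)$. By induction, \eqref{gc} holds for $c=2^jc_0$ and all $j\ge0$. Along this sequence $t_c(\theta)\to0$, so lower semicontinuity gives $\ph(x_\theta)\le(1-\theta)\ph(x_0)+\theta\ph(x_1)$. Hence $C\cap(\B(0,\ve)\times(-\infty,\alpha])$ is convex.
\end{proof}

We can now drop the standing assumptions and state the main results.

\begin{Theorem}[local convexity of epigraphs via second subderivatives]\label{comp}
Let $\ph\colon O\to\oR$ be proper and l.s.c. Then $\epi\ph$ is locally convex if and only if it is regular and $d^2\ph(x|v)\ge0$ for all $(x,v)\in\gph\partial\ph$. In that case, its connected components are convex and open in $\epi\ph$.
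\end{Theorem}
\begin{proof}
A locally convex epigraph is regular, and each subgradient then satisfies the convex subgradient inequality locally. Conversely, suppose that $C=\epi\ph$ is regular and that \eqref{Q} holds. We show by induction on $k$ that the components of $C$ are convex and open in $C$. This implies local convexity.

\medskip\noindent
\emph{Step 1: a component meeting $C^*$ is convex, open in $C$, and contained in $C^*$.} Let $p\in C^*$. By Proposition~\ref{local}, the set $K_0:=C\cap\B(p,\ve)$ is compact, convex and $(k+1)$-dimensional for small $\ve>0$. The set
$$
E:=\{q\in C\mid\conv(K_0\cup\{q\})\subset C\}
$$
contains $p$ and is closed in $C$.

For $q\in E$, the compact convex set $K:=\conv(K_0\cup\{q\})$ has dimension at least $k+1$, so $K\subset C^*$. By Proposition~\ref{local} and compactness, there is $\delta>0$ such that, for every $z\in K$, the ball $\B(z,2\delta)$ lies in $O\times\R$ and meets $C$ in a convex set. Then $K':=C\cap(K+\B(0,\delta))$ is compact and locally convex. It is connected, since each of its points is joined to $K$ by a segment in $K'$. By Lemma~\ref{tn}, $K'$ is convex, and so $K'\subset E$.

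Thus $E\subset C^*$, and $E$ is both open and closed in $C$. Since $[p,q]\subset C$ for all $q\in E$, the set $E$ is the component of $p$. The argument applies with any point of $E$ in place of $p$, so $E$ is convex.

\medskip\noindent
\emph{Step 2: $C^*$ is closed in $C$.} Otherwise, distinct components $K_j\subset C^*$ contain points converging to some $p\in C$. Along a subsequence, the sets $\cl K_j$ converge in the Painlev\'e--Kuratowski sense to a closed convex set $K\ni p$, and the projections onto them converge pointwise to the projection onto $K$ \cite[4.9, 4.15, 4.18]{rw}. Note that $K\cap(O\times\R)\subset C$. Choose $q\in\ri K\cap(O\times\R)$, and let $M$ be the subspace parallel to $K$.

For $\nu\in M^\perp$, the projections $z_j$ of $q+\nu$ onto $\cl K_j$ converge to $q$. For large $j$ they lie in $K_j$, which is open in $C$, so $q+\nu-z_j\in\widehat N_C(z_j)$. Hence $M^\perp\subset N_C(q)$. As $M\subset T_C(q)$, regularity gives $T_C(q)=M$ and $N_C(q)=M^\perp$.

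Now take $\nu=0$ in this construction. At most one $K_j$ contains $q$, so $z_j\ne q$ for large $j$. A cluster point $\zeta$ of $(q-z_j)/\|q-z_j\|$ is then a unit vector with $\zeta\in N_C(q)=M^\perp$ and $-\zeta\in T_C(q)=M$. This is impossible.

\medskip\noindent
\emph{Step 3: induction.} If $C=C^*$, as happens when $k=0$, we are done. Otherwise, $C\setminus C^*$ is open and closed in $C$, and is therefore a union of full vertical rays of $C$. So it is the epigraph of a proper l.s.c.\ function $\psi\ge\ph$ on $O$. This epigraph is regular, and $\psi=\ph$ and $\partial\psi=\partial\ph$ on $\dom\psi$. Thus $\psi$ satisfies \eqref{Q} and has a smaller value of $k$. The induction hypothesis completes the proof.
\end{proof}

\begin{Theorem}[convexity of l.s.c.\ functions via the variational modulus of convexity]\label{main}
Let $O\subset\R^n$ be open and convex, let $\ph\colon O\to\oR$ be proper and l.s.c., and let $s\in\R$. The following are equivalent:
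\begin{itemize}
\item[\bf(i)] $\ph$ is $s$-convex.
\item[\bf(ii)] $\epi\ph$ is connected and regular, and
\begin{equation}\label{cnvs}
\cnv\ph(x|v)\ge s\quad\text{for all }(x,v)\in\gph\partial\ph.
\end{equation}
\item[\bf(iii)] $\epi\ph$ is connected and regular, and
\begin{equation}\label{d2s}
d^2\ph(x|v)(w)\ge s\|w\|^2\quad\text{for all }(x,v)\in\gph\partial\ph,\ w\in\R^n.
\end{equation}
\end{itemize}
\end{Theorem}
\begin{proof}
Put $\ph_s:=\ph-\frac s2\|\cdot\|^2$. The diffeomorphism $(x,\alpha)\mapsto(x,\alpha-\frac s2\|x\|^2)$ maps $\epi\ph$ onto $\epi\ph_s$. Hence one of these sets is connected and regular exactly when the other is.

Under (i), $\epi\ph_s$ is convex, and $\ph$ is variationally $s$-convex at every point for every subgradient. This gives (ii), and (ii) implies (iii) by \eqref{cnvd2}. Under (iii), the identity $\partial\ph_s(x)=\partial\ph(x)-sx$ and \eqref{taylor} show that $\ph_s$ satisfies \eqref{Q}. By Theorem~\ref{comp}, the connected set $\epi\ph_s$ is convex.
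\end{proof}

\begin{Example}
Neither condition on the epigraph can be removed. For $\ph(x)=-\sqrt{|x|}$, taken from \cite[Example~3.7]{pr}, condition \eqref{cnvs} holds with $s=0$. The epigraph is connected and fails to be regular only at the origin.

The function equal to $0$ for $x\le0$ and to $1/x$ for $x>0$ also satisfies \eqref{cnvs} with $s=0$. Its epigraph is regular and its domain is $\R$, but the epigraph has two components.
\end{Example}

On the real line, a locally monotone operator with a path-connected graph is monotone \cite[Theorem~4.4]{kkmm}. One might therefore hope to require regularity only along $\gph\ph$, in exchange for connectedness of the subdifferential graph. The next example rules this out, even when connectedness takes the function values into account.

\begin{Example}\label{zigzag}
There is a nonconvex, proper, l.s.c.\ function $\ph$ on $\R^3$ with closed convex domain such that:
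\begin{itemize}
\item[(a)] $\epi\ph$ is locally convex at each point of $\gph\ph$, and $\partial\ph\ne\emptyset$ on $\dom\ph$;
\item[(b)] $\cnv\ph\ge0$ on $\gph\partial\ph$;
\item[(c)] the set $G:=\{(\xi,v,\ph(\xi))\mid v\in\partial\ph(\xi)\}$ is connected.
\end{itemize}
Write $\xi=(x,y,z)$ and $D:=\{\xi\mid y\ge0,\ |x|+y\le3\}$. For $j\in\mathbb Z$, put $u_j:=(-1)^jx$ and $b_j:=u_j-z+5j$, and define
$$
K_j:=\{\xi\in D\mid y\le2,\ u_j\ge-2,\ 0\le b_j\le1\},\qquad h_j:=-(2-u_j)_+^2-(b_j)_+^2.
$$
On $K_j$ we have $|z-5j|\le3$. So the family is locally finite, and $K_i\cap K_j=\emptyset$ for $|i-j|\ge2$. From $b_{j+1}=b_j-2u_j+5$ we obtain
$$
E_j:=K_j\cap K_{j+1}=\{\xi\in D\mid u_j=2,\ b_j=0\}.
$$
On $E_j$ we have $h_j=0$ and $h_{j+1}=-17$. Let $h:=h_j$ on $K_j\setminus E_j$ and $h:=0$ on $Z:=D\setminus\bigcup_jK_j$. Then $h=\min\{0,\min_j(h_j+\delta_{K_j})\}$ on $D$, where $\delta$ denotes the indicator function. Hence
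$$
\ph:=3\|\cdot\|^2+h\ \text{ on }D,\qquad\ph:=\infty\ \text{ off }D
$$
is l.s.c. It is not convex, since it is discontinuous at the interior point $(0,1,-1)$ of $D$.

To verify (a), note that each $3\|\cdot\|^2+h_j$ is $\mathcal C^1$ and convex, because $t^2-t_+^2$ is convex and $x^2+(\pm x-z)^2\le3\|\xi\|^2$. There are three cases for $\xi\in D$.
\begin{itemize}
\item If $\xi\in Z$, then $h=0$ on $D$ near $\xi$.
\item If $\xi\in K_j\setminus E_j$ and $h_j(\xi)=0$, then $u_j>2$, $b_j=0$ and $y<1$. Near $\xi$, we have $K_j=D\cap\{b_j\ge0\}$, and $h_j$ vanishes where $b_j\le0$. Thus $h=h_j$ on $D$ near $\xi$.
\item If $\xi\in K_j$ and $h_j(\xi)<0$, then $h=h_j$ on $K_j$ near $\xi$, while $h(\xi')\to0$ as $\xi'\to\xi$ in $D\setminus K_j$.
\end{itemize}
In each case, $\epi\ph$ coincides near $(\xi,\ph(\xi))$ with the epigraph of a convex $\mathcal C^1$ function restricted to $D$ or to $K_j$. This gives (a). It also shows that every subgradient is regular, and that $\partial\ph$ is monotone when restricted to the points $\xi'$ with $(\xi',\ph(\xi'))$ near $(\xi,\ph(\xi))$. These two properties imply variational convexity \cite{r19}, so (b) holds.

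To verify (c), we first show that $Z$ is connected. It contains the convex set $D\cap\{y>2\}$. From any other point of $Z$, decrease $y$ to $0$. Then increase $z$ until just below the first $K_j$ encountered. The point of contact has $b_j=1$ and $u_j>-2$, because $K_{j-1}$ lies directly below the point with $u_j=-2$. The segment $\{\xi\in K_j\mid y=0,\ b_j=1,\ u_j>-2\}$ meets no other $K_i$. We can therefore move just below it to $x=0$, and then increase $y$ to $3$, without leaving $Z$.

Each $K_j\setminus E_j$ is connected, since it contains the interior of the convex body $K_j$. The restrictions of $\ph$ to $Z$ and to $K_j\setminus E_j$ are continuous. At the points of the second case above, the graph of $\ph|_{K_j\setminus E_j}$ meets the closure of the graph of $\ph|_Z$. Hence $\gph\ph$ is connected. Finally, the projection of $G$ onto $\gph\ph$ has convex fibers, and the gradients of the local $\mathcal C^1$ functions give continuous local sections. Therefore $G$ is connected.
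\end{Example}

\section{Derivative Tests for Classes of Nonsmooth Functions}\label{sec:test}
For several classes of functions, the conditions on the epigraph can be omitted or checked by first-order calculus. The following corollary contains \cite[Theorem~3.6]{pr} when $g=0$ and \cite[Theorem~3.10]{pr} when $f=0$.

\begin{Corollary}[characterization for Lipschitz perturbations]\label{sum}
Let $\ph=f+g$, where $f\colon O\to\R$ is locally Lipschitz and $g\colon O\to\oR$ is proper and l.s.c.\ with a connected regular epigraph (for instance, hypoconvex). Then each of \eqref{cnvs} and \eqref{d2s} is equivalent to the $s$-convexity of $\ph$.
\end{Corollary}
\begin{proof}
The locally bi-Lipschitz homeomorphism $\Phi(x,\alpha):=(x,\alpha-f(x))$ maps $\epi\ph$ onto $\epi g$, so $\epi\ph$ is connected. By Theorem~\ref{main} and \eqref{cnvd2}, it remains to deduce regularity from \eqref{d2s}.

Let $p=(x,\alpha)\in\epi\ph$ and $\nu\in N_{\epi\ph}(p)$. For $y=(v',-\lambda)\in N_{\epi g}(\Phi(p))$ we have $\lambda\ge0$ and
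$$
\partial\la y,\Phi\ra(p)=(v'+\lambda\partial f(x))\times\{-\lambda\}.
$$
This set contains $0$ only if $y=0$. Under this qualification condition, the rule for inverse images \cite[10.50]{rw} states that $\nu\in\partial\la y,\Phi\ra(p)$ for some such $y$. By assumption, $y$ is a regular normal to $\epi g$.

If $\lambda>0$, then $\Phi(p)\in\gph g$, so $\alpha=\ph(x)$. Hence $\nu=\lambda(v,-1)$ with $v\in\partial\ph(x)$, and $\nu$ is regular by \eqref{d2s} and \eqref{taylor}. If $\lambda=0$, then $\nu=y=(v',0)$, and
$$
\la\nu,p'-p\ra=\la y,\Phi(p')-\Phi(p)\ra\le o(\|p'-p\|)\quad\text{for }p'\in\epi\ph.
$$
So $\nu$ is again regular.
\end{proof}

\begin{Corollary}[characterizations for continuous and composite functions]\label{classes}
\leavevmode
\begin{itemize}
\item[\bf(i)] A continuous function $\ph\colon O\to\R$ is $s$-convex if and only if \eqref{d2s} holds and $N_{\epi\ph}=\widehat N_{\epi\ph}$ on $\gph\ph$.
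\item[\bf(ii)] Let $\ph=g\circ F$ be proper, where $F\colon O\to\R^m$ is $\mathcal C^1$ and $g\colon\R^m\to\oR$ is l.s.c.\ and convex. Suppose that $N_{\dom g}(F(x))\cap\ker\nabla F(x)^*=\{0\}$ for all $x\in\dom\ph$. Then $\ph$ is $s$-convex if and only if \eqref{d2s} holds and $\epi\ph$ is connected.
\end{itemize}
\end{Corollary}
\begin{proof}
In (i), the epigraph is connected and its points above the graph are interior points. In (ii), the epigraph is the inverse image of the convex set $\epi g$ under $(x,\alpha)\mapsto(F(x),\alpha)$. The stated qualification condition makes it regular by \cite[6.14]{rw}. Theorem~\ref{main} applies in both cases.
\end{proof}

Recall that $v$ is a \emph{proximal subgradient} at $x$ if \eqref{taylor} holds for some $s\in\R$. It is not enough to test \eqref{d2s} on proximal subgradients, even for smooth functions.

\begin{Example}
Let $c$ be the Cantor function, extended by constants to $\R$, and let $\ph(x):=-\int_0^xc(t)\,dt$. This function is $\mathcal C^1$, nonconvex, and locally affine off the Cantor set. If $x$ is in the Cantor set, then $c(x+t)-c(x-t)\ge2^{-j}$ for $t\ge3^{-j}$. With $h=2\cdot3^{-j}$, this gives
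$$
\frac{\ph(x+h)+\ph(x-h)-2\ph(x)}{h^2}\le-\frac14\Big(\frac32\Big)^j\to-\infty.
$$
So $\ph$ has no proximal subgradient at $x$. Thus $d^2\ph(x|v)=0$ whenever $v$ is a proximal subgradient.
\end{Example}

\begin{Remark}[on other second-order constructions]
The sufficiency parts of \cite[Theorems~4.1, 4.3, 4.5 and~4.7]{pr} concern strict second subderivatives, second-order subdifferentials, their strict versions, and quadratic bundles. Each is proved by first converting the derivative condition into \eqref{cnvs}, where necessary under prox-regularity or the assumption that all subgradients are proximal. Keep the assumptions used for this conversion. Then Theorem~\ref{main} allows local Lipschitz continuity or hypoconvexity to be replaced by connectedness and regularity of the epigraph in all four tests.
\end{Remark}

\section{Convexity of Sets via Second Subderivatives}\label{sec:sets}
For indicator functions, regularity follows from the second-order condition itself.

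\begin{Theorem}[convexity of sets via pointwise second-order support]\label{sets}
A nonempty closed set $\Omega\subset\R^n$ is locally convex if and only if $d^2\delta_\Omega(x|v)\ge0$ for all $x\in\Omega$ and $v\in N_\Omega(x)$, that is,
\begin{equation}\label{supp}
\la v,x'-x\ra\le o(\|x'-x\|^2)\quad\text{as }x'\to x\text{ in }\Omega.
\end{equation}
It is convex if and only if, in addition, it is connected.
\end{Theorem}
\begin{proof}
Condition \eqref{supp} gives $N_\Omega=\widehat N_\Omega$, so $\epi\delta_\Omega=\Omega\times\R_+$ is regular. Both assertions now follow from Theorem~\ref{comp}.
\end{proof}

The same test detects the convexity of an objective and of its feasible set at once, without a constraint qualification.

\begin{Corollary}[characterization for constrained problems]\label{constr}
Let $\Omega\subset O$ be nonempty, connected and closed in $O$, and let $f\colon O\to\R$ be locally Lipschitz. Then each of \eqref{cnvs} and \eqref{d2s} holds for $\ph:=f+\delta_\Omega$ if and only if $\Omega$ is convex and $f$ is $s$-convex on $\Omega$.
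\end{Corollary}
\begin{proof}
By Theorem~\ref{main} and Corollary~\ref{sum}, it suffices to show that \eqref{d2s} makes $\Omega$ regular. Let $\nu\in N_\Omega(x)$ and $\xi\in T_\Omega(x)$, and let $\kappa$ be a Lipschitz constant of $f$ near $x$. For $t>0$, the sum rule \cite[10.10]{rw} and \eqref{d2s} give
$$
t\nu\in\partial(\ph-f)(x)\subset\partial\ph(x)+\B(0,\kappa)=\widehat\partial\ph(x)+\B(0,\kappa).
$$
Every $v\in\widehat\partial\ph(x)$ satisfies $\la v,\xi\ra\le\kappa\|\xi\|$, so $t\la\nu,\xi\ra\le2\kappa\|\xi\|$. Letting $t\to\infty$ yields $\la\nu,\xi\ra\le0$. Hence $\nu\in\widehat N_\Omega(x)$.
\end{proof}

\begin{Remark}[on earlier criteria for sets]
Convexity criteria based on local supporting hyperplanes go back to Tietze and classically concern sets with interior points; see \cite{valentine}. The second-order criteria in \cite{chieuyen,wr} concern sets with smooth boundaries or given functional descriptions. Arbitrary closed sets are treated in \cite[Theorem~5.6]{pr} through $\cnv\delta_\Omega$ and the strict second subderivative. Those conditions require the estimate \eqref{supp} to hold as the pair $(x,v)$ moves as well. Theorem~\ref{sets} shows that it suffices to check each pair separately.
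\end{Remark}

\section{Conclusion}\label{sec:concl}
Among proper l.s.c.\ functions with nonnegative variational modulus of convexity, the convex ones are exactly those with a connected regular epigraph. The same is true with the second subderivative in place of the modulus. One theorem thus covers locally Lipschitz functions, hypoconvex functions, indicator functions, and their Lipschitz perturbations.

\medskip
We leave two questions open. Example~\ref{zigzag} uses three variables, and we do not know whether a function with the same properties exists on $\R^2$. Also, our proof relies on the dimension of tangent cones, so a Hilbert space version of Theorem~\ref{main} would need a different argument.

\end{document}
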